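\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sub}{\mathcal{N}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Robust Fourier Recovery for Every Frequency Set:\\ Subgroups Are the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier embeddings offer a learner many features, of which few are usually relevant. We prove that for an arbitrary set of $N$ frequencies in $\Z^d$, a single set of $O(s\log N)$ random samples allows robust recovery of all $s$-sparse functions. The constant depends neither on the dimension nor on the size of the frequencies. This follows from a theorem on all compact abelian groups, in which the only further cost is the logarithm of the number of subgroups of order at most $s$. A matching lower bound determines the sample complexity, up to absolute constants, for every finite abelian group $G$ and every $2\le s\le\sqrt{\#G}$. As an application, diagonal linear networks with any integer Fourier embedding and weight decay are robust to noise at the optimal sample size.
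\end{abstract}

\section{Introduction}

This paper concerns the number of random samples needed to learn a sparse sum of Fourier features,
\[
f(x)=\sum_{\xi\in\Lambda}\hat f(\xi)\,\xi(x),\qquad \Lambda\subset\Gamma,\quad \#\Lambda\le s .
\]
Here $\Gamma$ is a known finite set of characters of a compact abelian group $G$, and $\Lambda$ is unknown. We call such a function \emph{$s$-sparse}. In the main example $G$ is the torus $\mathbb T^d$, and $\Gamma\subset\Z^d$ consists of the frequencies of a Fourier embedding layer \cite{Tancik,JH}. Another example is the $d$-dimensional discrete Fourier transform, where $G=\Z_q^d$.

We observe noisy values of $f$ at independent uniform points $x_1,\dots,x_n$. Robust recovery of all sparse functions from the same points rests on the inequality
\begin{equation}\label{eq:main}
\|f\|_n^2:=\frac1n\sum_{i=1}^n|f(x_i)|^2\ \ge\ (1-\varepsilon)\|f\|_2^2\qquad\text{for all $s$-sparse $f$.}
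\end{equation}
Up to a constant factor in the sparsity, an inequality of this form is necessary for every recovery method and sufficient for $\ell_1$ methods.

The least $n$ for which \eqref{eq:main} holds is hard to find for three reasons. (1) The function may depend on the sample, and may be concentrated on a set of measure $1/s$. (2) The answer depends on the group, so boundedness and orthogonality of the characters cannot determine it. (3) In high dimension, $\Gamma$ can be a minute part of any box containing it. For the frequencies in $\{-1,0,1\}^d$ with three nonzero entries, $\log\#\Gamma$ has order $\log d$, whereas a theorem about the enclosing box would charge order $d$.

We address these difficulties together, using additive combinatorics to give short descriptions of the sets on which sparse functions are large.

\subsection{Our contributions}

Let $\Sub(\Gamma,s)\ge1$ be the number of subgroups of the dual group $\widehat G$ that have order at most $s$ and are contained in $\Gamma+\Gamma-\Gamma-\Gamma$.

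\begin{itemize}
\item For every $G$ and $\Gamma$, inequality \eqref{eq:main} holds with high probability once
\[
n\ \ge\ \varepsilon^{-C}\,s\log\big(2\,\#\Gamma\cdot\Sub(\Gamma,s)\big)
\]
(Theorem \ref{thm:main}). On a torus $\Sub=1$. Thus $O(s\log\#\Gamma)$ samples suffice for every frequency set in every dimension. For $2\le s\le\sqrt{\#\Gamma}$, no choice of points does better.

\item For every finite abelian group, with $\Gamma=\widehat G$ and $2\le s\le\sqrt{\#G}$, this order is also necessary (Theorem \ref{thm:lower}). On $\Z_q^d$ the answer is $\Theta(sd\log(qs))$, uniformly in $q$, $d$ and $s$.

\item For any $m$ integer frequencies, $O(s\log m)$ samples make the diagonal linear network with weight decay robust to both random and adversarial noise (Corollary \ref{cor:net}).
\end{itemize}

\subsection{Related work}

Jeong and Han \cite{JH} place a diagonal layer after a one-dimensional Fourier embedding in order to learn sparse features from noisy labels. Their generalization bound contains a term of order $m^2/\sqrt n$, so it does not show a statistical gain from sparsity. We determine how large that gain can be. Their theorem analyzes a training algorithm for ReLU units, whereas our application concerns global minimizers with the identity activation.

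Inequality \eqref{eq:main} is the lower half of the restricted isometry property. For $N$ characters, Cand\`es and Tao \cite{CT} obtained that property from $O(s\log^6N)$ samples. After improvements by Rudelson and Vershynin \cite{RV}, Bourgain \cite{Bourgain} and others, Haviv and Regev \cite{HR} reached $O(s\log^2s\log N)$. Burstein, Iosevich and Krause \cite{BIK} recently obtained $O(s\log(2s)\log(2eN/s))$ for flat orthogonal matrices. These results are two-sided and do not use the group. The order $s\log N$ is the one conjectured for the cyclic transform (see \cite{RV,BLLMR}), and our theorem includes the one-sided statement in that case. Bounds for general frequency sets are the basic input to sparse approximation in high dimension \cite{AG}.

B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR} showed that Walsh characters need order $s\log s\log(N/s)$ samples when $\min(s,N/s)\ge\log^CN$, because a smaller sample misses some subspace. They also note a version for $\Z_p^d$. Our lower bound extends their second moment idea to all finite abelian groups, and our upper bound shows that subgroups account for the whole excess over $s\log N$.

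The proof uses theorems of Reiher and Schoen \cite{RS} and of Sanders \cite{Sanders}, stated below. It also borrows Maurey's empirical method \cite{Pisier}, rejection sampling with shared randomness \cite{HJMR}, the sumset iteration of Katz, Koester and Schoen \cite{KK,Schoen}, Chang's covering argument \cite{Chang}, and weak regularity \cite{FK}. Section 3 uses a linearized Bregman iteration \cite{Yin}. The relative entropy argument in Section 4 is in the spirit of the entropic descent of \cite{BIK}.

\subsection{Notation}

Groups are written additively, $kS$ is the $k$-fold sumset of $S$, and $\#S$ is its cardinality. The Haar probability measure on $G$ is $\mu$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $u\lesssim v$ means $u\le Cv$. For $z\in\C^\Gamma$, let $\|z\|_{(s)}$ be the largest $\ell_2$ norm of $s$ coordinates of $z$. We put $\mathcal Q=\{0,\pm1,\pm i\}$. Every complex number of modulus at most $1/2$ is the mean of a $\mathcal Q$-valued random variable.

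\subsection{Organization}

Section 2 proves that sets with large Fourier correlation can be located by short descriptions. Section 3 uses this to locate all level sets of a sparse function. Section 4 proves the sampling theorem and applies it to networks. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

\section{Locating sparse features by short descriptions}

Until Section 4 we work under the following assumption. It places no bound on $\#G$.

\begin{assumption}\label{as}
The group $G$ is finite, $s\le\#\Gamma\le N$, and $\Sub(\Gamma,s)\le N$, where $N$ exceeds a large absolute constant. We write $L=\log N$.
\end{assumption}

An encoder, who sees the input, sends a prefix-free message to a decoder, who knows $G$, $\Gamma$ and $s$. They share randomness that is independent of the input. An object is \emph{known}, or has been \emph{described}, once the decoder can compute it. Its \emph{cost} is the expected length of the message. Only lengths are random: the asserted properties of described objects hold almost surely.

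We use one rule repeatedly. Suppose that a random object is good with probability at least $c$, and that its law has density at most $Q$ with respect to a known law. Then a good object can be described at cost $O(\log 2Q)$, by sending the position of the first good item in a fresh shared i.i.d.\ list. In particular, a good tuple of $r$ independent points or characters, each of density $N^{O(1)}$, costs $O(rL)$. Real thresholds are sent to within one percent, at cost $O(L)$. This rounding affects only constants.

\subsection{Fourier correlation of two sets}

Points and frequencies will play symmetric roles. Let $(X,Y)$ be either $(G,\Gamma)$ or $(\Gamma,G)$, with ambient groups $\bar X,\bar Y\in\{G,\widehat G\}$. Let $U(x,y)$ be the value of the character at the point. Fix sizes $0<a\le\#X$ and $0<b\le\#Y$ such that
\[
K:=ab/\#G\ge1 .
\]
Give mass $1/a$ to each element of $\bar X$ and mass $1/b$ to each element of $\bar Y$. In this section, integrals and norms refer to these measures, and $|E|$ is the mass of $E$. Note that $K,|X|,|Y|\le N$. By Parseval's identity,
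\[
Tv(x)=\sqrt K\int v(y)U(x,y)\,dy
\]
is unitary from $L^2(\bar Y)$ to $L^2(\bar X)$. For $A\subset X$ and $B\subset Y$, define
\[
\|A,B\|=\sup_{|v|\le\one_B}\int_A|Tv|,\qquad \varphi_B(t)=\int_BU(t,y)\,dy .
\]
The correlation $\|A,B\|$ is unchanged when the sides are exchanged. It is monotone and subadditive in each set, and is at most $\sqrt{|A||B|}$. Also $K\int|\varphi_B|^2=|B|$.

\begin{thm}\label{thm:cont}
Let $0<\delta\le1/2$ and $|A|,|B|\le1$. Suppose that the size attached to $\Gamma$ is at most $s/\delta$. At cost $\delta^{-C}KL$ one can describe $E\subset X$ with $|E|\le\delta^{-C}$ and $\|A\setminus E,B\|\le\delta$.
\end{thm}

We refer to such sets $E$ as \emph{containers}. They will be built greedily from the following observation. If $|A|,|B|\le1$ and $\|A,B\|>\delta$, then for some $|v|\le\one_B$ the function $g=Tv$ satisfies
\begin{equation}\label{eq:witness}
\|g\|_2\le1,\qquad \big|A\cap\{\delta/4\le|g|\le4/\delta\}\big|\ge\delta^2/4 .
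\end{equation}
Indeed, the smaller and the larger values each contribute at most $\delta/4$ to $\int_A|g|$, and Cauchy--Schwarz applies to the rest.

\begin{lem}\label{lem:sample}
Let $h=\beta\,\E\chi$, where $\chi$ is a random function with $|\chi|\le1$ whose law has density at most $R\ge2$ with respect to a known law. Let $X'\subset\bar X$ be known, $D\ge2$, and $S\subset X'\cap\{|h|\ge t\}$. At cost $O((1+\beta^2/t^2)\log D\log R+L)$ one can describe $E\subset X'$ with
\[
|S\setminus E|\le|S|/D,\qquad |E|\le|\{|h|\ge t/2\}|+|X'|/D .
\]
\end{lem}

\begin{proof}
Average $O((1+\beta^2/t^2)\log D)$ copies of $\beta\chi$. By Hoeffding's inequality, the error at a given point exceeds $t/5$ with probability at most $1/(4D)$. Let $E$ be the part of $X'$ where the average has modulus at least $3t/4$. By Markov's inequality, both conclusions hold with probability at least $1/2$.
\end{proof}

The lemma applies to $h=Tv$ with $\beta=2\sqrt K\|v\|_1$. Take $\chi=\omega U(\cdot,y)$, where $y$ has density $|v|/\|v\|_1$ and $\omega\in\mathcal Q$ has conditional mean $v(y)/(2|v(y)|)$. If $v$ is supported on a known set $Y'$, we can take $R=5\|v\|_\infty|Y'|/\|v\|_1$. The same holds for $T^*$. When we do not specify $R$, it is $N^{O(1)}$.

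\begin{lem}\label{lem:shrink}
Let $A\subset X'$ and $B\subset Y'$, where $X',Y'$ are known and $|A|,|B|\le1$. For $\delta\le1/2$ and $D\ge2$ one can describe $E\subset X'$ with $\|A\setminus E,B\|\le\delta$ and $|E|\le\delta^{-C}+|X'|/D$, at cost $\delta^{-C}(K\log D\log(2+|Y'|)+L)$.
\end{lem}

\begin{proof}
Start with $E=\emptyset$. While $\|A\setminus E,B\|>\delta$, take $v$ from \eqref{eq:witness} for $A\setminus E$, and note that $\|v\|_1\ge\delta^2$. Enlarge $E$ by Lemma \ref{lem:sample}, with $t=\delta/4$ and with $8D/\delta^2$ in place of $D$. Each round covers new mass at least $\delta^2/8$ of $A$, so there are at most $8/\delta^2$ rounds.
\end{proof}

With $X'=X$, $Y'=Y$ and $D=N$, this gives Theorem \ref{thm:cont} with an extra factor $L$ in the cost. It therefore proves the theorem when $\delta<1/L$, and we assume $\delta\ge1/L$ for the rest of the section. To remove the extra factor, it is enough to find containers of mass $e^{O(\sqrt L)}$ on both sides.

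\subsection{Coarse containers from additive structure}

The additive energy $\mathsf E(V)$ counts the solutions of $x+y=z+x'$ in $V$. We use two results, valid in every abelian group, for $J\ge2$.

\begin{itemize}
\item \cite[Theorem 1.2]{RS}: If $\mathsf E(V)\ge(\#V)^3/J$, then some $S\subset V$ has $\#S\ge\frac34J^{-1/2}\#V$ and $\#(S-S)\lesssim J^4\#S$.
\item \cite[Theorem 1.1]{Sanders}: If $\#(S+S)\le J\#S$, then $2S-2S$ contains a proper symmetric coset progression of dimension $O(\log^6J)$ and size at least $\exp(-O(\log^7J))\#S$. Such a set has the form $H+\{\sum_i l_i\zeta_i:|l_i|\le m_i\}$, with $H$ a finite subgroup.
\end{itemize}
We also use the Pl\"unnecke--Ruzsa inequalities and Ruzsa's covering lemma \cite{TV}.

\begin{lem}\label{lem:coarse}
In the setting of Theorem \ref{thm:cont}, put $J=\lceil2^{18}\delta^{-6}K\rceil$. At cost $\delta^{-C}KL$ one can describe $E$ with $\|A\setminus E,B\|\le\delta$, where $|E|\le J^C$ if $J\ge L^4$, and $|E|\le\exp(CJ^{1/8})$ otherwise.
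\end{lem}

\begin{proof}
There are three cases: (I) $J\ge L^4$; (II) $J<L^4$ and $X=\Gamma$; (III) $J<L^4$ and $X=G$. The construction below achieves accuracy $\delta/2$. In case (III) we first run case (II) with the sides exchanged, obtaining $Y'$, and replace $B$ by $B\cap Y'$. This loses a further $\delta/2$. In case (I) put $Y'=Y$. In both (I) and (III), $B$ then lies in a known set with $\log(2+|Y'|)\lesssim J^{1/4}$.

Let $V_0$ be the set given by \eqref{eq:witness}, with $\delta/2$, for the part of $A$ not yet covered. It suffices to cover a fraction $c$ of $V_0$ at cost $O(JL)$ by a set of the stated mass, and to repeat this $O(\delta^{-2})$ times.

\step{Step 1: pieces with small doubling.}
For $V\subset V_0$ put $u=\one_Vg/|g|$. Then $\delta|V|/8\le\inner{g,u}\le\int_B|T^*u|$, so
\[
(\delta|V|/8)^2\le\int_B|T^*u|^2\le K\iint_{V\times V}|\varphi_B(x-x')|=K\int|\varphi_B(t)|\,|V\cap(V+t)|\,dt .
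\]
Cauchy--Schwarz, applied to each of the last two expressions, gives
\begin{equation}\label{eq:energy}
\Phi(V):=K\iint_{V\times V}|\varphi_B(x-x')|^2\ge\frac{|V|^2}{J},\qquad
\mathsf E(V)\ge\frac{(\#V)^3}{J}\quad\text{if }|V|\ge\frac{|V_0|}4 .
\end{equation}
Applying the Reiher--Schoen theorem repeatedly, we cover three quarters of $V_0$ by $O(\sqrt J)$ disjoint pieces $S$. Each has $|S|\ge J^{-O(1)}$ and $|kS-lS|\le J^{O(k+l)}|S|$.

\step{Step 2: approximate periods of a piece.}
Put $\alpha=J^{-1/40}$. In case (II), redefine $\Phi(V)=|V|$. In every case $\Phi$ is monotone and translation invariant on subsets of $\bar X$, and $\Phi(V)\le|V|$. For nonempty $S'\subset S$, the set
\[
\Theta=\big\{t:\ |S'\cap(S'+t)|\ge|S'|^2/(2|S-S|)\big\}\subset S-S
\]
has mass at least $|S'|/2$. Start with $S'=S$. Whenever some $t\in\Theta$ has $\Phi(S+(S'\cap(S'+t)))<\alpha\Phi(S+S')$, replace $S'$ by $S'\cap(S'+t)$. Since $\Phi(S+S')$ always lies between $\Phi(S)\ge J^{-O(1)}$ and $J^{O(1)}$, this stops after $O(1)$ steps. For $Z=S+S'$ we then have
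\begin{equation}\label{eq:periods}
|\Theta|\ge J^{-O(1)},\qquad \Phi(Z\cap(Z+t))\ge\alpha\Phi(Z)\quad(t\in\Theta),
\end{equation}
because $S+(S'\cap(S'+t))\subset Z\cap(Z+t)$.

\step{Step 3: describing differences of periods.}
In cases (I) and (III), put
\[
\psi(t)=\frac K{\Phi(Z)}\iint_{Z\times Z}|\varphi_B(z+t-z')|^2\,dz\,dz' .
\]
Then $\psi\ge0$, $\int\psi\le J^{O(1)}$, and $\psi\ge\alpha$ on $\Theta$. Expanding the square shows that $\psi(t)=\E\,U(t,y-y')$, where $(y,y')$ has a probability density at most $J^{O(1)}$ on $B\times B$. Hence, for any nonempty $\Theta'\subset\Theta$, Cauchy--Schwarz shows that $\psi(t-t')$ has mean at least $\alpha^2$ over $t,t'\in\Theta'$. So a fraction $\alpha^2/2$ of these pairs have $\psi(t-t')\ge\alpha^2/2$.

Lemma \ref{lem:sample}, with $D$ a large power of $N$, describes a set $P_S$ of mass $J^{O(1)}$ that contains all but mass $N^{-C}$ of $(X-X)\cap\{\psi\ge\alpha^2/2\}$. Here $\log R\lesssim J^{1/4}$, so the cost is $O(\alpha^{-4}J^{1/4}L)=O(\sqrt J L)$.

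In case (II), let $\Pi\subset2S-2S$ be the coset progression from Sanders' theorem. By Ruzsa's covering lemma, $Z$ is covered by $2^m$ translates of $2\Pi$, for a positive integer $m\lesssim\log^7J$. Let $\Delta\subset\Theta$ be maximal such that no nontrivial combination of its elements with coefficients in $\{0,\pm1\}$ lies in $4\Pi$. We claim that $\#\Delta\le16m/\alpha$.

Join $z$ in one copy of $Z$ to $z+t$ in another copy by an edge labelled $t\in\Delta$. By \eqref{eq:periods}, this bipartite graph has a subgraph of minimum degree at least $\alpha\#\Delta/2$. If $\alpha\#\Delta\ge4m$, a fixed vertex starts at least $(\alpha\#\Delta/4)^m$ walks of length $m$ with distinct labels. For some two-colouring of $\Delta$, at least $(\alpha\#\Delta/8)^m$ of them use the first colour at odd steps and the second at even steps. Two such walks ending in the same translate of $2\Pi$ have the same set of labels, by the choice of $\Delta$. Thus $(\alpha\#\Delta/8)^m\le2^mm!$, which proves the claim.

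By maximality, $\Theta-\Theta$ lies in
\[
P_S=\Big\{\sum_{t\in\Delta}l_tt:|l_t|\le2\Big\}+8\Pi,
\]
which has mass $\exp(O(J^{1/8}))$. The elements of $\Delta$ and the generators and lengths of $\Pi$ cost $O(L)$ each. The subgroup $H$ of $\Pi$ lies in $2\Gamma-2\Gamma$ and has order at most $J^{O(1)}s$. Generate $H$ one element at a time, at least doubling the order at each step. The last subgroup of order at most $s$ in this chain is one of at most $N$ candidates, and $O(\log J)$ further elements generate $H$. So $P_S$ again costs $O(\sqrt JL)$. This is the only use of $\Sub(\Gamma,s)$ in the upper bound.

In all cases, let $P$ be the union of the sets $\pm P_S$. Its cost is $O(JL)$, and for an absolute constant $C_0$,
\begin{equation}\label{eq:pairs}
\#\{(x,x')\in V^2:x-x'\in P\}\ge J^{-C_0}(\#V_0)^2\quad\text{if }V\subset V_0,\ |V|\ge|V_0|/2 .
\end{equation}
Indeed, $V$ meets some piece $S$ in mass at least $J^{-O(1)}$. Averaging over $z\in S-\Theta$, it meets some translate $z+\Theta$ in mass at least $J^{-O(1)}$. Now apply the property of $P_S$ to $\Theta'=(V-z)\cap\Theta$.

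\step{Step 4: many translates from few points.}
In this step, means and norms refer to the uniform probability measure on $V_0$. Choose a symmetric kernel $0\le W\le2J^{C_0}$, supported on pairs with difference in $P$, of largest total weight subject to all row means being at most one. The kernel equals $2J^{C_0}$ on every permitted pair whose two row means are below one. By \eqref{eq:pairs}, the set $V$ of rows with mean exactly one therefore contains at least half of $V_0$. As an operator, $W$ has norm at most one, and $\|W\|_{HS}^2\le2J^{C_0}$.

Similarly, choose weights $\pi(x,y,z)\in[0,1]$, supported where $x,y,z,x+y-z\in V$, of largest total subject to
\[
\pi(x,y,z)=\pi(x+y-z,z,y),\qquad \E_{y,z}\pi(x,y,z)\le1/J\quad\text{for all }x.
\]
Either the constraint is tight at $\#V_0/4$ points, or it is slack on a subset of $V$ of that size, where $\pi=1$ on all additive quadruples. By \eqref{eq:energy}, in both cases $\E\pi\ge1/(64J)$.

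Define $M_{y,z}\nu(x)=J\pi(x,y,z)\nu(x+y-z)$. A dot in place of an index denotes the average over that index, and $M=M_{\cdot,\cdot}$. Then $M_{y,z}^*=M_{z,y}$, $\|M\|\le1$ and $\inner{M1,1}\ge1/64$. Since $\pi^2\le\pi$,
\begin{equation}\label{eq:ops}
\E M_{y,z}M_{y,z}^*=\E M_{y,z}^*M_{y,z}\preceq JI,\qquad
\E\|M_{y,\cdot}\|_{HS}^2,\ \E\|M_{\cdot,z}\|_{HS}^2,\ \|M\|_{HS}^2\le J .
\end{equation}

Let $\nu_0$ be the density of the empirical measure of $J$ uniform points of $V_0$. Given $\nu_j$, draw fresh uniform points $y_1,\dots,y_J,z_1,\dots,z_J$ and put $\nu_{j+1}=J^{-2}\sum_{l,l'}M_{y_l,z_{l'}}\nu_j$. Let $\Sigma_j=\E\,\nu_j\otimes\nu_j$. Then $\Sigma_0\preceq1\otimes1+I/J$. Sorting terms by which indices coincide gives $\Sigma_{j+1}\preceq\mathcal L(\Sigma_j)$, where
\[
\mathcal L(\Sigma)=M\Sigma M+\tfrac1J\E M_{y,\cdot}\Sigma M_{y,\cdot}^*+\tfrac1J\E M_{\cdot,z}\Sigma M_{\cdot,z}^*+\tfrac1{J^2}\E M_{y,z}\Sigma M_{y,z}^* .
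\]
By \eqref{eq:ops} and Jensen's inequality, $\operatorname{tr}\mathcal L(\Sigma)\le4\operatorname{tr}\Sigma$ for $\Sigma\succeq0$. Also $\mathcal L(I)$ is at most $I/J$ plus a positive operator of trace at most $3J$. By induction, $\Sigma_j\preceq\Sigma_j'+J^{-j-1}I$, with $\Sigma_j'\succeq0$ and $\operatorname{tr}\Sigma'_j\le2\cdot4^j-1$.

Take an even constant $\ell\ge C_0+1$. Then $\E\|W\nu_\ell\|_2^2\lesssim1$. Since $W1=1$ on $V$, we also have $\E\inner{W\nu_\ell,1}=\inner{M^\ell1,1}\ge64^{-\ell}$. By Cauchy--Schwarz, the support of $W\nu_\ell$ has expected measure at least $c$. So it covers a constant fraction of $V_0$ with constant probability. Describe such a choice of the $O(J)$ points. The support is contained in the translates of $P$ by $J^{2\ell+1}$ known signed sums of these points. Their union, intersected with $X$, is the required set.
\end{proof}

\subsection{Partition into spread sets}

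If $K\le e^{\sqrt L}$, Lemma \ref{lem:coarse} already gives containers of mass $e^{O(\sqrt L)}$. In this subsection and the next, the value $K_0$ of $K$ in Theorem \ref{thm:cont} exceeds $e^{\sqrt L}$, and we put $\gamma=K_0^{-1/10}$. Every fixed power of $L$ is then smaller than $1/\gamma$. We allow $a$ and $b$ to be decreased by factors up to $L^4$. This changes $K$ but not $\gamma$.

For $B\subset Y$, normalized so that $|B|=1$, define
\[
\tau(B)=\max_{x\in X}K\int_X|\varphi_B(x'-x)|^2\,\one\{|\varphi_B(x'-x)|>\gamma\}\,dx'\le1 .
\]
This number does not depend on $a$. It is defined in the same way for subsets of $X$. We think of sets with small $\tau$ as spread. For $j\ge2$ and $x\in X$,
\begin{equation}\label{eq:schur}
K\int_X|\varphi_B(x'-x)|^j\,dx'\le\tau(B)+\gamma^{j-2}.
\end{equation}

\begin{lem}\label{lem:dense}
If $\tau(B)\ge N^{-O(1)}$, then at cost $O(\gamma^{-2}L^2)$ one can describe $F\subset Y$ with $|F\cap B|\gtrsim\tau(B)|F|+\gamma|B|$.
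\end{lem}

\begin{proof}
Normalize $|B|=1$, let $x$ attain $\tau=\tau(B)$, and put $v=\one_B\overline{U(x,\cdot)}$. Let $u$ be the restriction of $Tv$ to $X\cap\{|Tv|>\gamma\sqrt K\}$, and let $h=T^*u$. Then
\[
\|h\|_2^2=\tau=\inner{v,h}\le\int_B|h|,\qquad \|h\|_\infty\le\sqrt K\|u\|_1\le\tau/\gamma .
\]
Summing over $t=2^j\tau/2\le\tau/\gamma$ with $j\ge0$, we obtain
\[
\sum_tt\,|B\cap\{|h|\ge t\}|\ge\frac\tau4,\qquad\sum_tt\,|\{|h|\ge t/2\}|\le16,\qquad\sum_tt\le\frac{2\tau}\gamma .
\]
So some $t$ has $|B\cap\{|h|\ge t\}|\gtrsim\tau|\{|h|\ge t/2\}|+\gamma$. Apply Lemma \ref{lem:sample} with $D=N^C$.
\end{proof}

\begin{lem}\label{lem:partition}
Let $|A|\le1$, and let $A$ lie in a known set $X'$ of mass $K_0^{O(1)}$. At cost $K_0$ one can describe a partition $X'=X_0\cup\dots\cup X_I$, with $2^I\le K_0^{O(1)}$, such that every class $A_i=A\cap X_i$ of mass at least $L^{-4}$ satisfies
\[
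|X_i|\le4\cdot2^i|A_i|,\qquad\tau(A_i)\le C2^{-i}.
\]
\end{lem}

\begin{proof}
Take the least $I$ with $2^I\ge L^4(1+|X'|)$. Represent a partition by the function $q$ equal to $2^{-i}$ on $X_i$, and start with $q=2^{-I}$. The potential $\int_A\log q-\int_{X'}q$ starts above $-O(L)$ and is never positive.

Suppose that a class of mass at least $L^{-4}$ violates the first condition. Then $i<I$, and halving $q$ on $X_i$ raises the potential by at least $|A_i|$. If it violates the second, then $i>0$, and for large $C$ Lemma \ref{lem:dense} gives $F$ with $|F\cap A_i|\ge4\cdot2^{-i}|F|+c\gamma|A_i|$. Doubling $q$ on $F\cap X_i$ raises the potential by at least $(\log2-1/4)|F\cap A_i|$. The process ends after $O(L^5/\gamma)$ steps, at total cost $O(L^7\gamma^{-3})\le K_0$.
\end{proof}

\subsection{Analysis of the product filter}

The next lemma uses a container on one side to shrink the container on the other. It multiplies several independent estimates of a function. When the estimates are sampled from a spread set, the product of their errors has a very small Fourier transform.

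\begin{lem}\label{lem:product}
Let $A\subset X'$ and $B\subset B_0\cap Y'$, where $X',Y'$ are known, $|A|\le1=|B_0|$, and $|X'|\le R$ with $R\ge1$. Suppose that $\tau(B_0)\le\tau$ and $\tau\ge K_0^{-O(1)}$. There are constants $C_*,p_0$ with the following properties.
\begin{enumerate}
\item[(a)] If $R\tau\le L^{-C_*}$, then at cost $\delta^{-C}KL$ one can describe $F$ with $|F|\le L^{C_*}$ and $\|A,B\setminus F\|\le\delta$.
\item[(b)] If $p_0\le p\le L^3$ and $R\tau\le p^{-C_*}$, then at cost $KL/p$ one can describe $E\subset X$ and $F\subset Y'$ with
\[
|E|\le p^{C_*},\qquad|F|\le p^{C_*}+e^{-p}|Y'|,\qquad\|A\setminus E,B\setminus F\|\le1/p .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix an odd constant $k\ge3$ with $\gamma^{k-2}K_0\le\tau^2$. Constants may depend on $k$, and $C_*$ is chosen after the other exponents. Write $\varphi=\varphi_{B_0}$. Let $B'\subset B$, $|v|\le\one_{B'}$ and $g=Tv$. For a parameter $\sigma\le L^{O(1)}$, put $r=\lceil4K/\sigma^2\rceil\ge\gamma^{-2}$. Let $Z_0,\dots,Z_k$ be independent copies of
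\[
Z=\frac{2\sqrt K}r\sum_{l=1}^r\omega_lU(\cdot,y_l),
\]
where $y_l$ is uniform in $B_0$ and $\omega_l\in\mathcal Q$ has conditional mean $v(y_l)/2$. At each point, $\E Z=g$, $\E|Z-g|^2\le\sigma^2$ and $\PP(|Z-g|\ge t)\le4e^{-t^2/(4\sigma^2)}$.

\step{Step 1: the filter.}
Suppose that a known set $w\subset X'$ and a sufficiently large number $H$ satisfy
\begin{equation}\label{eq:H}
\int_w|g|^{k+1}\ge1/H,\qquad\int_w|g|^{2k}\le H .
\end{equation}
By H\"older's inequality, $\int_w|g|^j\le H$ for $2\le j\le2k$. Put
\[
\Xi=\one_wZ_1\overline{Z_2}Z_3\cdots\overline{Z_{k-1}}Z_k,\qquad F'=Y'\cap\{|T^*\Xi|\ge1/(4H)\}.
\]
Let $e_i$ be $Z_i-g$, conjugated for even $i$. Expand $\Xi=\sum_{I\subset\{1,\dots,k\}}\Xi_I$, where $I$ lists the factors in which $e_i$ is taken. Let $\Xi_{\rm top}$ be the term with $\#I=k$, and let $\Xi_{\rm mid}$ be the sum of the terms with $0<\#I<k$.

The main term $\Xi_\emptyset=\one_wg|g|^{k-1}$ has $\inner{T^*\Xi_\emptyset,v}\ge1/H$ and $\|\Xi_\emptyset\|_2^2\le H$. Hence $|T^*\Xi_\emptyset|\ge1/(2H)$ on a subset of $B'$ of mass at least $1/(4H^3)$.

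For a middle term, put $u_I=\one_w|g|^{k-\#I}$. Independence of the samples gives
\begin{equation}\label{eq:mid}
\E\|\Xi_I\|_2^2\le\sigma^{2\#I}H,\qquad
\E\int_{B_0}|T^*\Xi_I|^2\le\sigma^{2\#I}K\iint u_I(x)u_I(x')|\varphi(x-x')|^{\#I+1}.
\end{equation}

For the top term, we claim that for all $y$ and $q\ge4$,
\begin{equation}\label{eq:top}
\big(\E|T^*\Xi_{\rm top}(y)|^q\big)^{1/q}\le(Cq\sigma)^k\sqrt{R\tau}.
\end{equation}
Define Hilbert seminorms by $\|h\|_I^2=K\,\E|\int h(x)\prod_{i\in I}U(x,\pm y_i)\,dx|^2$, with independent uniform $y_i\in B_0$ and the minus sign for even $i$. For $I\subset\{j+1,\dots,k\}$, let $m(j,I)$ be the supremum of $(\E\|\theta\one_we_1\cdots e_j\|_I^q)^{1/q}$ over fixed unimodular functions $\theta$. For independent centered vectors $V_l$ in a Hilbert space, Rosenthal's inequality \cite{Pinelis} states that
\[
\Big(\E\big\|\sum V_l\big\|^q\Big)^{1/q}\le Cq\Big[\big(\sum\E\|V_l\|^2\big)^{1/2}+\big(\sum\E\|V_l\|^q\big)^{1/q}\Big].
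\]
Apply it to the samples in $e_j$, conditionally on the earlier ones. Since $r^{1/q-1/2}\le\sqrt\gamma$, we get
\[
m(j,I)\le Cq\sigma\big[m(j-1,I\cup\{j\})+\sqrt\gamma\,m(j-1,I)\big].
\]
Thus $m(k,\emptyset)\le(Cq\sigma)^k\sum_I\gamma^{(k-\#I)/2}m(0,I)$. By \eqref{eq:schur}, $m(0,I)^2\le R(\tau+\gamma^{\#I-2})$ when $\#I\ge2$. Otherwise $m(0,I)^2\le KR^2$. The choice of $k$ and the bound $R\tau\le1$ now give \eqref{eq:top}.

Suppose that $q\ge10$ and
\begin{equation}\label{eq:cond}
\E\int_{B_0}|T^*\Xi_{\rm mid}|^2\lesssim H^{-6},\qquad(Cq\sigma)^k\sqrt{R\tau}\le1/(30H).
\end{equation}
Then $|T^*\Xi_{\rm top}(y)|>1/(10H)$ has probability at most $e^{-q}$. Also, $|T^*\Xi_{\rm mid}|>1/(10H)$ on a subset of $B_0$ of expected mass $O(H^{-4})$. By Markov's inequality and the first bound in \eqref{eq:mid}, with probability at least $1/2$,
\begin{equation}\label{eq:gain}
|F'\cap B'|\ge1/(8H^3),\qquad|F'|\lesssim H^3(1+\sigma)^{2k}+e^{-q}|Y'| .
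\end{equation}
Such a set $F'$ can be described at cost $O(rL)$.

\step{Step 2: choosing $w$.}
Suppose that $g$ comes from \eqref{eq:witness} with accuracy $\eta$, and let $S$ be the set appearing there. Put $w=X'\cap\{|Z_0|\le4/\eta+4\sigma\}$. Each point of $S$ lies in $w$ with probability at least $15/16$. The tail bound for $Z_0$ gives
\begin{equation}\label{eq:cutoff}
|g(x)|^{2k}\,\PP(x\in w)\lesssim(\eta^{-1}+\sigma)^{2k}|g(x)|^2 .
\end{equation}
At cost $O(rL)$ we can therefore describe a set $w$ that contains half of $S$ and for which $\int_w|g|^{2k}$ is at most four times its mean. As long as $w$ retains a quarter of $S$, we have $\int_w|g|^{k+1}\gtrsim\eta^{k+3}$.

\step{Step 3: proof of (a).}
While $\|A,B\setminus F\|>\delta$, use Steps 1 and 2 with $B'=B\setminus F$, $\eta=\delta$, $H=C\delta^{-2k}$, $\sigma=H^{-4}$ and $q=2L$. Then \eqref{eq:H} holds by Step 2. Condition \eqref{eq:cond} holds by the first bound in \eqref{eq:mid} and the choice of $C_*$. Add $F'$ to $F$. By \eqref{eq:gain} there are at most $8H^3$ rounds, and each adds mass $O(H^3)$. This proves (a).

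\step{Step 4: the terms with one error factor.}
For (b) we need $\sigma$ large, and the terms with $\#I=1$ require more care. Put $\kappa=K|\varphi|^2$ and $\kappa_0=\kappa\one\{|\varphi|\le\gamma\}$. Convolution with $\kappa_0$ has Fourier multiplier $\rho_0=K^{-1/2}T^*\kappa_0$. Since $\int\kappa=1$, we have $\|\rho_0\|_\infty\le1$ and $\|\rho_0\|_2\le\gamma$. For $u\ge0$ supported on $X$, put $v_0=\one_{Y-Y}\rho_0T^*u$ and $h=Tv_0$. Then
\begin{equation}\label{eq:linear}
\inner{\kappa*u,u}\le\tau\|u\|_2^2+\int u|h|,\qquad\|h\|_2\le\|u\|_2,\qquad\|v_0\|_1\le\gamma\|u\|_2 .
\end{equation}
The last two bounds are immediate. If $Y=G$, then $h=\kappa_0*u$, and the first bound is Schur's test for $\kappa-\kappa_0$ on $X$. If $Y=\Gamma$, then $\|\kappa-\kappa_0\|_1\le\tau$, and the multiplier of $\kappa$ is supported on $\Gamma-\Gamma$. That multiplier therefore differs from $\one_{Y-Y}\rho_0$ by at most $\tau$ everywhere, which again gives the first bound.

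\step{Step 5: proof of (b).}
Put $\eta=1/p$, $H=p^{5k}$, $\sigma=H^2$ and $m_0=\sigma^{-3k}$. While $\|A\setminus E,B\setminus F\|>\eta$, put $B'=B\setminus F$ and take $g$ and $S\subset A\setminus E$ from \eqref{eq:witness}. Let $m$ be the integral of $|g|^2$ over $X\cap\{|g|>p^2\}$.

Suppose first that $m>m_0$. Let $u'$ be the restriction of $g/m$ to that set, and put $h'=T^*u'$. Then $\|u'\|_1\le p^{-2}$, $\|h'\|_2^2\le1/m_0$ and $\int_{B'}|h'|\ge\inner{v,h'}=1$. Hence some power of two $t\ge1/2$ has
\[
\theta:=|B'\cap\{|h'|\ge t\}|\gtrsim t^{-3/2},
\]
and Chebyshev's inequality forces $t\le p^{O(1)}$. Lemma \ref{lem:sample}, with $D=e^{2p}$, covers mass $\theta/2$ of $B'$ by a set of mass at most $16/m_0+e^{-2p}|Y'|$. Add that set to $F$. The cost is $O(\theta KL/p^3)$. There are at most $p^{O(1)}$ such rounds, and they cost $O(KL/p^3)$ in total.

Suppose now that $m\le m_0$. By \eqref{eq:cutoff}, $\E\int_w|g|^{2k}\le p^{4k}+1$, so Step 2 gives \eqref{eq:H}. Put $u=\one_w|g|^{k-1}$, so that $\|u\|_1,\|u\|_2^2\le H$. If $\inner{\kappa*u,u}>H^{-10}$, then \eqref{eq:linear} and Cauchy--Schwarz show that $\{|h|\ge H^{-11}/4\}$ carries at least $H^{-21}/16$ of $\int u^2$. Since $u\le N^k$, Lemma \ref{lem:sample} with $D=N^C$ describes a set of mass $p^{O(1)}$ that carries half of this amount. The cost is $\gamma^2Kp^{O(1)}L^2$. Remove the set from $w$ and add it to $E$. After at most $p^{O(1)}$ removals we have $\inner{\kappa*u,u}\le H^{-10}$.

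If the removed sets cover a quarter of $S$, the round ends, having covered new mass at least $1/(16p^2)$ of $A$. Otherwise \eqref{eq:H} still holds. By \eqref{eq:mid}, \eqref{eq:schur} and Schur's test,
\[
\E\int_{B_0}|T^*\Xi_{\rm mid}|^2\lesssim\sigma^2H^{-10}+\sigma^{2k}(\tau+\gamma)H\lesssim H^{-6}.
\]
So \eqref{eq:cond} holds with $q=2p$, and we add the set $F'$ from \eqref{eq:gain} to $F$.

There are $O(H^3)$ rounds with $m\le m_0$. Together they cost $O(H^3KL/\sigma^2)+\gamma^2Kp^{O(1)}L^2$. For large $p_0$ and $C_*$, summing costs and masses over all rounds proves (b).
\end{proof}

\subsection{Containers of bounded mass}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
It suffices to achieve accuracy $O(\delta)$. We will describe, at cost $\delta^{-C}KL$, a set $Y''$ of mass $e^{O(\sqrt L)}$ with $\|A,B\setminus Y''\|\lesssim\delta$. By symmetry there is a corresponding set $X''$. Lemma \ref{lem:shrink}, applied to $A\cap X''$ and $B\cap Y''$ with $D=2+|X''|$, then finishes the proof.

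For $K\le e^{\sqrt L}$, Lemma \ref{lem:coarse} gives $Y''$. Otherwise that lemma lets us assume, with a loss of $2\delta$, that $A$ and $B$ lie in known sets of mass $K_0^{O(1)}$. Partition them into classes $A_i$ and $B_j$ by Lemma \ref{lem:partition}. The classes of mass below $L^{-4}$ have total mass $O(L^{-3})\le\delta^2$, and we discard them.

We next construct sets $E_1\subset X$ and $F_1\subset Y$ of mass $L^{O(1)}$ such that
\begin{equation}\label{eq:twosided}
\|A\setminus E_1,B\setminus F_1\|\lesssim\delta .
\end{equation}
We may assume that $C_*$ exceeds the exponent in Lemma \ref{lem:shrink}. Put into $E_1$ the sets $X_i$ of the retained classes with $2^i\le L^{7C_*}$, and do the same for $F_1$.

Consider any remaining pair $(A_i,B_j)$, say with $d=j-i\ge0$; the other case is symmetric. Normalize both classes to have mass one, which replaces $K$ by $K_{ij}=K|A_i||B_j|$. Let $R_X,R_Y\ge1$ bound the masses of their current containers, and put $\tau_A=C2^{-i}$ and $\tau_B=C2^{-j}$. Initially $R_X\tau_B\lesssim2^{-d}$ and $R_Y\tau_A\lesssim2^d$. For a sufficiently large constant $p_*$, let
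\[
p_d=\min\big(p_*\delta^{-1}2^{d/(2C_*)},\,L^3\big).
\]
We maintain the inequalities
\begin{equation}\label{eq:invariant}
R_X\tau_B\le p^{-C_*},\qquad R_Y\tau_A\le e^{p/2},
\end{equation}
starting from $p=p_d$. The second holds initially, since $d=O(L)$. The first can fail only if $2^d\le\delta^{-O(1)}$. In that case we restore it by Lemma \ref{lem:shrink}, with accuracy $1/p_d$ and $D=\delta^{-O(1)}$, at cost $\delta^{-C}K_{ij}L$.

Now apply Lemma \ref{lem:product}(b). Add its set $E$ to $E_1$, delete $E$ from the first class, and intersect the second class with $F$. The loss in correlation is at most $1/p$. The new container $F$ satisfies
\[
R_Y\tau_A\le p^{C_*}\tau_A+e^{-p/2}\le(2p)^{-C_*},
\]
because $\tau_A\lesssim L^{-7C_*}$. So \eqref{eq:invariant} holds with the sides exchanged and $p$ doubled. Repeat until a step with $p\ge2L$ has been made. The last container then has mass at most $p^{C_*}+1$, and we add it to $E_1$ or $F_1$, according to its side.

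The pair costs $\delta^{-C}K_{ij}L$ in total, and $\sum K_{ij}\le K$. Its correlation outside $E_1$ and $F_1$ is at most $3/p_d$ in its own normalization. In the original normalization, Cauchy--Schwarz along each diagonal gives
\[
\|A\setminus E_1,B\setminus F_1\|\le\sum_{i,j}\frac{3\sqrt{|A_i||B_j|}}{p_{|i-j|}}\le\sum_{0\le d\le O(L)}\frac6{p_d}\lesssim\delta .
\]
This proves \eqref{eq:twosided}.

It remains to treat $A\cap E_1$. Put $\tau=L^{-C_*}/(1+|E_1|)$. Remove sets given by Lemma \ref{lem:dense} from $B$ until the remainder $B_0$ has $|B_0|\le\delta^2$ or $\tau(B_0)\le\tau$. These sets have total mass $O(1/\tau)$ and total cost $O(\gamma^{-3}L^4)$. In the first case $\|A,B_0\|\le\delta$. In the second, apply Lemma \ref{lem:product}(a) with $X'=E_1$. Either way we obtain $F_2$ of mass $L^{O(1)}$ with $\|A\cap E_1,B\setminus F_2\|\le\delta$. Take $Y''=F_1\cup F_2$.
\end{proof}

\section{Approximation of sparse functions at all heights}

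From now on, norms of functions on $G$ refer to $\mu$. We first turn Theorem \ref{thm:cont} into a way of compressing Fourier coefficients.

\begin{lem}\label{lem:sketch}
Let $0<\delta\le1/2$ and $|u|\le\one_A$, where $\mu(A)=\alpha$. At cost $O(\delta^{-C}s\alpha L+L)$ one can describe $\tilde u\in\C^\Gamma$ with $\|\hat u-\tilde u\|_{(s)}\lesssim\delta\sqrt\alpha$.
\end{lem}

\begin{proof}
For $j\ge0$ put $t_j=2^j\delta\sqrt{\alpha/s}$, $\eta_j=\delta^2/(j+1)^2$ and $\Lambda_j=\{\xi\in\Gamma:|\hat u(\xi)|>t_j\}$. Then $\#\Lambda_j\le s_j:=s/(4^j\delta^2)$. Since $|\hat u|\le\alpha$, the set $\Lambda_j$ is empty unless $K_j:=\alpha s_j>1$. We consider only these $j$.

Apply Theorem \ref{thm:cont} to $\Lambda_j$ and $A$, with sizes $s_j$ and $\#A$ and accuracy $\eta_j$. In this normalization $|T\bar u|=|\hat u|/t_j>1$ on $\Lambda_j$. So we obtain $E_j\subset\Gamma$ with
\[
\#E_j\le\eta_j^{-C}s_j,\qquad\#(\Lambda_j\setminus E_j)\le\eta_js_j .
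\]
If $s_j>\#\Gamma$, take $E_j=\Gamma$ instead.

A sample of $r$ uniform points of $A$, with the values $u/2$ randomly rounded to $\mathcal Q$, estimates each $\hat u(\xi)$ with mean square error at most $4\alpha^2/r$. With $r=\lceil\eta_j^{-C}K_j\rceil$, we can describe estimates on $E_j$ whose total squared error is at most $\eta_j\alpha$. Define $\tilde u(\xi)$ from the first $E_j$ containing $\xi$, and let it be zero if there is none.

A remaining frequency either has $|\hat u|\le t_0$, or lies in $(\Lambda_j\setminus\Lambda_{j+1})\setminus E_j$ for some $j$. The squared coefficients on the latter set sum to at most $4\eta_j\alpha$. The squared $(s)$-norm of the error is therefore $O(st_0^2+\alpha\sum\eta_j)=O(\delta^2\alpha)$. The cost is $O(L+\sum_j\eta_j^{-C}K_jL)$, as claimed.
\end{proof}

The energy of a sparse function may be distributed over order $\log s$ dyadic heights. To avoid losing this factor, all heights must share one budget. Fix $0<\varepsilon\le1/2$. In what follows, $\lambda$ ranges over the powers of two in $[\varepsilon/16,\sqrt s]$.

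\begin{lem}\label{lem:levels}
Let $f$ be $s$-sparse with $\|f\|_2=1$. One can describe sets $W_\lambda\subset G$, by separate messages of lengths $\ell_\lambda$, such that
\[
\sum_\lambda\lambda^2\mu(W_\lambda)\lesssim1,\qquad\E\sum_\lambda\lambda^2\ell_\lambda\le\varepsilon^{-C}sL,\qquad\int_\Omega|f|^2d\mu\ge1-C\varepsilon,
\]
where $\Omega=\bigcup_\lambda\big(W_\lambda\cap\{5\lambda\le|f|<10\lambda\}\big)$.
\end{lem}

\begin{proof}
For a function $z$, define its soft thresholding by
\[
h(z)=\sum_{\xi\in\Gamma}\operatorname{sgn}(\hat z(\xi))\big(|\hat z(\xi)|-s^{-1/2}\big)_+\,\xi,
\]
where $\operatorname{sgn}\zeta=\zeta/|\zeta|$. Start from $z=0$ and visit the heights in decreasing order. At each height, repeat $J=\lceil1/\varepsilon\rceil$ times the update
\[
z\leftarrow z+u,\qquad u=\lambda\operatorname{sgn}(f-h(z))\,\one\{|f-h(z)|>\lambda\}.
\]
Since $\|\hat f\|_1\le\sqrt s$, the potential $\frac32+\frac12\|h(z)\|_2^2-\operatorname{Re}\inner{z,f}$ is nonnegative. Its gradient $h(z)-f$ is $1$-Lipschitz, so each update lowers it by at least $\|u\|_2^2/2$. Hence $\sum\|u\|_2^2\le3$, summed over all updates. Let $z_\lambda$ be the state just before the smallest update at height $\lambda$, and put $h_\lambda=h(z_\lambda)$. Then
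\begin{equation}\label{eq:exc}
\sum_\lambda\lambda^2\mu(|f-h_\lambda|>\lambda)\le3\varepsilon .
\end{equation}
Updates $u$ and $u'$ at heights $\lambda$ and $2^d\lambda$ satisfy $|\inner{u,u'}|\le2^{-d}\|u'\|_2^2$. Therefore $\|z_\lambda\|_2^2\le12J$.

The message for $\lambda$ compresses every update $u$ contained in $z_\lambda$. If $u$ has height $2^d\lambda$, apply Lemma \ref{lem:sketch} to $u/(2^d\lambda)$ with accuracy $c\varepsilon^2/(d+1)^2$. The support has measure $\|u\|_2^2/(4^d\lambda^2)$. Thus
\[
\E\sum_\lambda\lambda^2\ell_\lambda\lesssim\varepsilon^{-C}sL\sum_u\|u\|_2^2\sum_{d\ge0}\frac{(d+1)^C}{4^d}+JL\sum_\lambda\lambda^2\log\frac{2\sqrt s}\lambda\le\varepsilon^{-C}sL .
\]
Let $\tilde z_\lambda$ be the sum of the compressed updates, and put $e_\lambda=\|\hat z_\lambda-\tilde z_\lambda\|_{(s)}$. By Cauchy--Schwarz, $\sum e_\lambda^2\le\varepsilon^3$ if $c$ is small.

Let $\tilde h_\lambda$ be the function obtained by soft thresholding $\tilde z_\lambda$. Only $O(Js)$ coordinates of $\hat z_\lambda$ exceed $1/(2\sqrt s)$ in modulus, and fewer than $s$ coordinates of $\hat z_\lambda-\tilde z_\lambda$ do. At all other frequencies, both $h_\lambda$ and $\tilde h_\lambda$ have coefficient zero. So $\|h_\lambda-\tilde h_\lambda\|_2^2\lesssim Je_\lambda^2$. Together with \eqref{eq:exc}, this gives
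\[
\sum_\lambda\lambda^2\mu(|f-\tilde h_\lambda|>2\lambda)\lesssim\varepsilon .
\]
Put $W_\lambda=\{|\tilde h_\lambda|\ge3\lambda\}$. Outside the exceptional set in the last display, $\{|f|\ge5\lambda\}\subset W_\lambda\subset\{|f|\ge\lambda\}$. This gives the bound on $\sum\lambda^2\mu(W_\lambda)$. Since $|f|\le\sqrt s$, the bands $5\lambda\le|f|<10\lambda$ cover $\{|f|\ge\varepsilon\}$, and the bound on $\int_\Omega|f|^2$ follows too.
\end{proof}

\section{Recovery from random samples}

We can now prove the main theorem. Assumption \ref{as} is no longer in force.

\begin{thm}\label{thm:main}
Let $G$ be a compact abelian group, $\Gamma\subset\widehat G$ a nonempty finite set, $s\ge1$ an integer, and $0<\varepsilon\le1/2$. If
\[
n\ge\varepsilon^{-C}s\log\big(2\,\#\Gamma\cdot\Sub(\Gamma,s)\big),
\]
then $n$ independent points with law $\mu$ satisfy \eqref{eq:main} with probability at least $1-8\exp(-c\varepsilon^2n/s)$.
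\end{thm}

\begin{cor}\label{cor:torus}
Let $\Gamma\subset\Z^d$ be any finite set, $s\ge2$ and $n\ge Cs\log(2\#\Gamma)$. With probability at least $1-8e^{-cn/s}$, every function $h$ on $\mathbb T^d$ with frequencies in $\Gamma$ satisfies
\[
\|h\|_2^2\le2\|h\|_n^2+\frac{\|\hat h\|_1^2}{s-1}.
\]
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $s\le\#\Gamma$. Passing to a quotient of $G$, we may also assume that $\Gamma$ generates $\widehat G=\Z^D\times F$, with $F$ finite. Reducing the first factor modulo a large prime $p$ changes neither $\#\Gamma$ nor $\Sub(\Gamma,s)$. As $p\to\infty$, the Haar measures of the corresponding finite subgroups of $G$ converge weakly to $\mu$. Failure of \eqref{eq:main} is an open condition on the sample, so it suffices to treat finite $G$. Assumption \ref{as} then holds with $N=C\#\Gamma\cdot\Sub(\Gamma,s)$. After rescaling $\varepsilon$, it is enough to prove \eqref{eq:main} with $C_1\varepsilon$ in place of $\varepsilon$, for a large constant $C_1$.

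\step{Step 1: a second sample.}
On the failure event, choose an $s$-sparse $f$ with $\|f\|_2=1$ and $\|f\|_n^2<1-C_1\varepsilon$. Apply Lemma \ref{lem:levels}, with shared randomness independent of the sample, and draw a second independent sample $x_1',\dots,x_n'$. We have $|f|^2\le s$. By Markov's and Chebyshev's inequalities, with conditional probability at least $1/2$,
\begin{equation}\label{eq:ghost}
\sum_\lambda\lambda^2\ell_\lambda\le\varepsilon^{-C}sL,\qquad\frac1n\sum_i(|f|^2\one_\Omega)(x_i')\ge1-C\varepsilon .
\end{equation}

Put $\theta=c\varepsilon^2$ and $t_\lambda=\theta n/(\lambda\sqrt s)$. Then $\sum\lambda^2t_\lambda\le2\theta n$ and $\sum e^{-t_\lambda}\le2e^{-\theta n/s}$. Let $n_\lambda$ count the points of the two samples that lie in $W_\lambda$. Fix the shared randomness. For a fixed message, Chernoff's bound gives $n_\lambda\le4n\mu(W_\lambda)+\ell_\lambda+t_\lambda$, except with probability $e^{-\ell_\lambda-t_\lambda}$. By Kraft's inequality, this holds for all heights and all messages, except with probability $2e^{-\theta n/s}$. Together with \eqref{eq:ghost}, it implies
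\begin{equation}\label{eq:counts}
\sum_\lambda\lambda^2n_\lambda\lesssim n .
\end{equation}

\step{Step 2: approximation at the sampled points.}
For a probability measure $\nu$ on $\Gamma\times\mathcal Q$, put $p_\nu=2\sqrt s\,\E_{(\xi,\omega)\sim\nu}\,\omega\xi$. Since $\|\hat f\|_1\le\sqrt s$, we have $f=p_{\nu_*}$ for some $\nu_*$. Start from the uniform measure $\nu$ and visit the heights in decreasing order.

Suppose that a point $x\in W_\lambda$ of either sample has $|f(x)-p_\nu(x)|>\varepsilon\lambda$. Choose $\omega_0\in\{\pm1,\pm i\}$ with $\operatorname{Re}[\omega_0(f-p_\nu)(x)]\ge\varepsilon\lambda/2$. Multiply $\nu$ by $\exp(t\operatorname{Re}[\omega_0\omega\xi(x)])$, where $t=\varepsilon\lambda/(4\sqrt s)$, and renormalize. By Hoeffding's lemma, $\mathrm{KL}(\nu_*\|\nu)$ decreases by at least $t^2/2$. Continue until no such point remains, and call the resulting function $p_\lambda$. The initial relative entropy is at most $\log(5N)$, so the numbers $m_\lambda$ of updates satisfy $\sum\lambda^2m_\lambda\lesssim\varepsilon^{-2}sL$.

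Let $F_\lambda=|p_\lambda|^2$ at those points of $W_\lambda\cap\{4\lambda\le|p_\lambda|\le11\lambda\}$ that belong to no such set for a larger height, and let $F_\lambda=0$ elsewhere. At all $2n$ points,
\[
(1-\varepsilon)|f|^2\one_\Omega\le\sum_\lambda F_\lambda\le(1+\varepsilon)|f|^2 .
\]
For large $C_1$, failure and \eqref{eq:ghost} therefore imply
\begin{equation}\label{eq:gap}
\sum_\lambda\sum_{i=1}^n\big(F_\lambda(x_i')-F_\lambda(x_i)\big)\ge\varepsilon n .
\end{equation}

\step{Step 3: symmetrization.}
Condition on the shared randomness and the unordered pairs $\{x_i,x_i'\}$. The updates commute, so those at height $\lambda$ are specified by the multiplicities of at most $4n_\lambda$ pairs $(x,\omega_0)$. Coding these multiplicities with the product of the geometric laws $(1-\theta)\theta^m$ takes $O(\theta n_\lambda+m_\lambda\log(1/\theta)+1)$ bits. Hence $F_\lambda$ is determined by a prefix-free message of length
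\[
H_\lambda\lesssim\sum_{\lambda'\ge\lambda}\big(\ell_{\lambda'}+\theta n_{\lambda'}+m_{\lambda'}\log(1/\theta)+1\big).
\]
The heights form a geometric sequence. So \eqref{eq:ghost}, \eqref{eq:counts} and the hypothesis on $n$ give $\sum\lambda^2H_\lambda\lesssim\theta n$.

For a fixed message, the inner sum in \eqref{eq:gap} has independent symmetric signs. By Hoeffding's inequality, it is at most $C\lambda^2\sqrt{n_\lambda(H_\lambda+t_\lambda)}$, except with probability $e^{-H_\lambda-t_\lambda}$. By Kraft's inequality, all these bounds hold except with probability $2e^{-\theta n/s}$. The left side of \eqref{eq:gap} is then at most
\[
C\Big(\sum_\lambda\lambda^2n_\lambda\Big)^{1/2}\Big(\sum_\lambda\lambda^2(H_\lambda+t_\lambda)\Big)^{1/2}\lesssim\sqrt\theta\,n .
\]
This contradicts \eqref{eq:gap} when the constant in $\theta$ is small. Thus half the failure probability is at most $4e^{-\theta n/s}$.
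\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:torus}]
We use Oliveira's transfer argument \cite{Oliveira}. By the theorem, the Hermitian form $Q(h)=2\|h\|_n^2-\|h\|_2^2$ is nonnegative on $s$-sparse functions. It equals one on each character. Let $h'$ be the average of $s$ independent copies of $\|\hat h\|_1\operatorname{sgn}(\hat h(\xi))\,\xi$, where $\xi$ has law $|\hat h|/\|\hat h\|_1$. Then $0\le\E Q(h')=(1-1/s)Q(h)+\|\hat h\|_1^2/s$.
\end{proof}

\subsection{Two-layer diagonal networks with an arbitrary Fourier embedding}

Take $m$ distinct nonzero frequencies $\omega\in\Z^d$, no two of them opposite. Let $\mathbf x(\theta)\in\mathbb R^{2m+1}$ list the features $1$, $\sqrt2\cos2\pi\inner{\omega,\theta}$ and $\sqrt2\sin2\pi\inner{\omega,\theta}$. With the identity activation, the architecture of \cite{JH} computes $f_{w,c}=c^\top(w\odot\mathbf x)$, where $\odot$ is the entrywise product. For independent uniform inputs $\theta_i\in\mathbb T^d$ and weight decay $\lambda>0$, consider the loss
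\begin{equation}\label{eq:loss}
\frac1{2n}\sum_{i=1}^n\big(f_{w,c}(\theta_i)-y_i\big)^2+\frac\lambda2\big(\|w\|_2^2+\|c\|_2^2\big).
\end{equation}

\begin{cor}\label{cor:net}
Let $n\ge Cs\log(2m)$. With probability at least $1-8e^{-n/(Cs)}$, the following holds simultaneously for all $\lambda>0$, all $f=\beta^\top\mathbf x$ with $s$-sparse $\beta$, and all labels $y_i=f(\theta_i)+z_i+z_i'$. If
\[
\Big\|\frac1n\sum_iz_i\mathbf x(\theta_i)\Big\|_\infty\le\frac\lambda2,\qquad\frac1n\sum_i(z_i')^2\le\nu^2,
\]
then every global minimizer of \eqref{eq:loss} satisfies $\|f_{w,c}-f\|_2\lesssim\lambda\sqrt s+\nu^2/(\lambda\sqrt s)$.
\end{cor}

\begin{proof}
The minimum of $(w_j^2+c_j^2)/2$ for a given product is $|c_jw_j|$. So $c\odot w$ minimizes the Lasso objective with parameter $\lambda$. Put $\Delta=c\odot w-\beta$ and $h=\Delta^\top\mathbf x$. Corollary \ref{cor:torus} with sparsity $129s$ gives $\|\Delta\|_2\le2\|h\|_n+\|\Delta\|_1/(8\sqrt s)$. Comparing the objective with its value at $\beta$ yields
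\[
\tfrac12\|h\|_n^2\le\nu\|h\|_n+2\lambda\sqrt s\|\Delta\|_2-\tfrac\lambda2\|\Delta\|_1\le(\nu+4\lambda\sqrt s)\|h\|_n-\tfrac\lambda4\|\Delta\|_1 .
\]
Hence $\|h\|_n\le2(\nu+4\lambda\sqrt s)$ and $\|\Delta\|_1\le2(\nu+4\lambda\sqrt s)^2/\lambda$. Substitute these into the bound for $\|\Delta\|_2$.
\end{proof}

For independent $\sigma$-sub-Gaussian noise, the choice $\lambda=C\sigma\sqrt{\log(2m)/n}$ gives squared error $O(\sigma^2s\log(2m)/n)$ with high probability, without knowledge of $s$. For adversarial noise, $\lambda=\nu/\sqrt s$ gives error $O(\nu)$. The term $z'$ also absorbs the error of approximating a nonlinear periodic mixture uniformly by $s$ features.

\section{Optimality of the sample size}

\begin{thm}\label{thm:lower}
For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that the following hold whenever $2\le s\le\sqrt{\#\Gamma}$.
\begin{enumerate}
\item[(a)] If $n\le c_\varepsilon s\log\#\Gamma$, then for every choice of $n$ points, some nonzero $s$-sparse $f$ has $\|f\|_n^2\le\varepsilon\|f\|_2^2$.
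\item[(b)] If $G$ is finite, $\Gamma=\widehat G$ and $n\le c_\varepsilon s\log(\#G\cdot\Sub(\widehat G,s))$, then for $n$ independent uniform points such an $f$ exists with probability at least $1-\varepsilon$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:groups}
Fix $\varepsilon=1/2$. For every finite abelian group and every $2\le s\le\sqrt{\#G}$, the least $n$ for which \eqref{eq:main} holds for $\Gamma=\widehat G$ with probability at least $2/3$ is
\[
\Theta\Big(s\log\big(\#G\cdot\#\{\text{subgroups of $G$ of order at most $s$}\}\big)\Big).
\]
For $G=\Z_q^d$, with any $q\ge2$ and $d\ge1$, this is $\Theta(sd\log(qs))$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Part (a) is the usual packing argument. Put $r=\lfloor s/2\rfloor$. There are at least $(\#\Gamma/4r)^{r/2}$ subsets of $\Gamma$ of size $r$ whose pairwise intersections have size below $r/2$ \cite[Lemma 10.12]{FR}. On each subset, choose signs so that the signed sum $f$ of its characters has $\|f\|_n^2\le r$; random signs achieve this on average. Differences of these functions are $s$-sparse and have squared $L^2$ norm at least $r$. If the conclusion fails, a volume comparison in $\C^n$ gives $(\#\Gamma/4r)^{r/2}\le(3/\sqrt\varepsilon)^{2n}$. This proves (a), since for $\#\Gamma<16$ a small $c_\varepsilon$ makes the statement vacuous.

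For (b), write $\Sub=\Sub(\widehat G,s)$. By (a), we may assume $n\ge c_\varepsilon's\log\#G$. Taking the constant in (b) small, we may then assume that $\log\Sub/\log\#G$ is as large as we wish in terms of $\varepsilon$. Since $\Sub\le(\#G)^{\log_2s}$, the same holds for $s$, $\#G$ and $n/s$.

\step{Step 1: enlarging subgroups to progressions.}
Choose $H_0$ uniformly among the $\Sub$ subgroups, and choose independent uniform $\xi_1,\xi_2,\dots\in\widehat G$. Let $j$ be maximal such that $H=\inner{H_0,\xi_1,\dots,\xi_j}$ has order at most $s$. Given $j$ and $H$, there are at most $s^j$ choices of $\xi_1,\dots,\xi_j$. There are also at most $s^j$ choices of $H_0$, because its annihilator in $\widehat H$ has $j$ generators. As $s^2\le\#G$, each pair $(j,H)$ has probability at most $1/\Sub$.

While the order is at most $s$, each new element enlarges the subgroup with probability at least $1-1/s$. So $j\le\log_2s$ with probability at least $1/2$. Hence at least $\Sub/(2+2\log_2s)$ subgroups $H$ of order at most $s$ admit an element $\xi$ with $\#\inner{H,\xi}>s$. For each of them fix such a $\xi$, and put
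\[
m=\lfloor s/\#H\rfloor,\qquad\Lambda=H+\{0,\dots,m-1\}\xi,\qquad F=\frac1{s\,\#\Lambda}\Big|\sum_{\zeta\in\Lambda}\zeta\Big|^2 .
\]
Then $s/2\le\#\Lambda\le s$, $0\le F\le1$ and $\int F=1/s$. The function $F$ is supported on the annihilator of $H$. There, $\xi(x)=e^{2\pi i\phi}$ is uniform on a group of more than $m$ roots of unity, and $F\le(2m|\phi|)^{-2}$ for $|\phi|\le1/2$. It follows that $\int F^{3/4}\lesssim1/s$.

\step{Step 2: a family with small overlaps.}
Fix $0<\theta<1$, and suppose that two of these functions have $\int F_1F_2>\theta/s$. Their Fourier coefficients lie in $[0,1/s]$, so $\Lambda_1-\Lambda_1$ and $\Lambda_2-\Lambda_2$ share more than $\theta s$ elements. The second set is a union of at most $2s/\#H_2$ cosets of $H_2$. The first lies in $\inner{H_1,\xi_1}$, where $\xi_1$ now denotes the element chosen for $H_1$. Hence $H_2\cap\inner{H_1,\xi_1}$ has index at most $2/\theta$ in $H_2$. Its quotient by $H_1\cap H_2$ is cyclic.

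Thus $H_2/(H_1\cap H_2)$ has at most $\rho=1+\log_2(2/\theta)$ generators, and by symmetry so does $H_1/(H_1\cap H_2)$. For a given $H_1$, this leaves at most $(\#G)^{2\rho}$ choices of $H_2$. We can therefore greedily select a family $\mathcal F$ of at least $\sqrt\Sub$ functions with pairwise inner products at most $\theta/s$.

\step{Step 3: one member is almost missed.}
Put $S_F=\sum_iF(x_i)$, $V=\min_{F\in\mathcal F}S_F$ and $Z=\sum_{F\in\mathcal F}e^{-tS_F}$, where $t$ is large in terms of $\varepsilon$. Since $1-e^{-tF}\le(tF)^{3/4}$,
\[
\E Z\ge\#\mathcal F\cdot\exp(-Ct^{3/4}n/s)\ge1 .
\]
Since $1-e^{-tF}\le tF$, distinct members of $\mathcal F$ satisfy
\[
\int e^{-t(F_1+F_2)}\le\Big(1+\frac{4t^2\theta}s\Big)\int e^{-tF_1}\int e^{-tF_2}.
\]
The diagonal terms of $\E Z^2$ sum to at most $\E Z$. By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability at least $\frac18e^{-4t^2\theta n/s}$. On this event, the bound $Z\le\#\mathcal F\,e^{-tV}$ gives $V\le\varepsilon^2n/(2s)$.

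The variable $n/s-V$ is the supremum of a centered empirical process. Its summands are bounded by one, its variances are at most $n/s$, and its mean is at most $n/s$. Bousquet's inequality \cite{Bousquet} therefore gives
\[
\PP(V\le\E V-u)\le\exp\big(-su^2/(7n)\big),\qquad0\le u\le n/s .
\]
Take $u=\varepsilon^2n/(2s)$ and $\theta=\varepsilon^4/(224t^2)$. Since $n/s$ is large, the two probability bounds force $\E V\le\varepsilon^2n/s$. By Markov's inequality, $V\le\varepsilon n/s$ with probability at least $1-\varepsilon$. For the minimizing $F$, the function $f=\sum_{\zeta\in\Lambda}\zeta$ is as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:groups}]
Since $\widehat G\cong G$, the first statement follows from Theorems \ref{thm:main} and \ref{thm:lower}. For $\Z_q^d$, duality bounds $\Sub$ by the number of subgroups of $\Z^d$ of index at most $s$. Each is the kernel of a homomorphism to one of at most $s^2$ abelian groups of order at most $s$. Thus $\Sub\le s^{d+2}$. Conversely, put $k=\lfloor\log_qs\rfloor\le d/2$. Graphs of homomorphisms $\Z_q^k\to\Z_q^{d-k}$ give $\Sub\ge q^{kd/2}$, so $q^d\Sub\ge(qs)^{d/2}$.
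\end{proof}

\section{Discussions and Conclusions}

For the Fourier basis of any finite abelian group, and $2\le s\le\sqrt{\#G}$, the number of random samples needed for uniform robust recovery is determined by two counts: the characters and the small subgroups. On a torus the second count disappears, and any embedding can be enlarged at a cost logarithmic in its number of features. The frequencies $\{0,1\}^d$ illustrate the difference. They require order $sd$ samples drawn from $\mathbb T^d$, but order $sd\log s$ samples drawn from the grid $\{0,\frac12\}^d$.

Our sampling inequality is one-sided. That suffices for recovery, but we have not proved the upper restricted isometry bound at the same sample size, nor the optimal dependence on $\varepsilon$. The network result concerns global minimizers with the identity activation. Obtaining the same sample size for jointly trained ReLU units would require an analysis of the training dynamics.

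\end{document}
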